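\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sq}{\mathcal{S}^q}
\newcommand{\eps}{\varepsilon}
\newcommand{\irank}{\operatorname{rank}_I}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}

\title{A Constant Number of Linear Layers Makes ReLU Interpolants of\\ Parity and Other Symmetric Functions Exactly Single-Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear layers placed in front of a shallow ReLU network change which interpolant has the smallest sum of squared weights. Parkinson, Ongie and Willett showed that on single-index data this interpolant approaches a single-index model as the depth $L$ grows. For $d$-bit parity, whose shallow minimizers are not single-index, their bound needs $L$ of order $\log d$ and gives an approximate conclusion. We prove sharp lower bounds on the representation cost that give an exact conclusion at constant depth. For every $d\ge3$ and $L\ge4$, the minimum cost of interpolating parity is $(2(d-1)\sqrt d)^{2/L}$, and the minimizers are precisely $2^{d-1}$ sawtooth ridge functions. Depth four also forces single-index minimizers for modular counting. Depth $70$ does so for majority and for all but an exponentially small fraction of symmetric Boolean functions. For parity, depth three is critical: the sawtooth is optimal up to a factor $1+o(1)$, but networks of unbounded index rank reach the same classification margin at asymptotically the same cost.
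\end{abstract}

\section{Introduction}

A basic difficulty in the theory of overparameterized networks is to say which of the many functions that fit the data is preferred by a given architecture. Under weight decay, the preference is described by the \emph{representation cost}, the smallest sum of squared weights that realizes a function. Parkinson, Ongie and Willett \cite{POW} studied this cost for depth-$L$ networks obtained by adding $L-2$ linear layers to the input of a shallow ReLU network. They showed that the added layers favor functions of low \emph{index rank}, which vary in only a few directions.

Their high-dimensional example is parity, $\chi(x)=x_1\cdots x_d$ on $\{-1,1\}^d$ \cite[Example 4.9]{POW}. Parity is a sawtooth function of $x_1+\dots+x_d$, so it is a single-index model. Nevertheless, Ardeshir, Hsu and Sanford \cite{AHS} proved that the cheapest shallow interpolant costs $\Theta(d)$, while the cheapest single-index one costs $\Theta(d^{3/2})$. Linear layers eventually reverse this preference. By \cite[Corollary 4.7]{POW}, the second singular value of a minimizer is at most $\eps$ once $L$ exceeds about $3\log_2d+2\log_2(1/\eps)$. This depth grows with the dimension, and the bound does not give index rank one at any finite depth. \textbf{How many linear layers are really needed before the minimizer is a single-index model?}

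We show that two added layers suffice for parity in every dimension $d\ge3$. Table~\ref{tab} gives the picture at all depths.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Depth & $(\text{minimum cost})^{L/2}$ & The sawtooth functions are & Source\\
\midrule
$L=2$ & $\Theta(d)$ & suboptimal by a factor $\Theta(\sqrt d)$ & \cite{AHS}\\
$L=3$ & $(2+o(1))\,d^{3/2}$ & asymptotically optimal & Theorem~\ref{thm:three}\\
$L\ge4$ & $2(d-1)\sqrt d$ & the only minimizers & Corollary~\ref{cor:exact}\\
\bottomrule
\end{tabular}
\caption{\textbf{Minimum-cost interpolation of $d$-bit parity.}}
\label{tab}
\end{table}

\paragraph{Contributions}
All results allow arbitrary widths. Specifically, this paper:
\begin{itemize}
\item Bounds the representation cost of any function from below by its second differences on the cube. For $L\ge4$ the bound is attained by parity, modular counting and the squared sum, and it forces their minimizers to have index rank one.
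\item Finds the exact minimum cost and proves index rank one for general symmetric labels that are not strictly monotone. The depth required depends only on how strongly their curvature concentrates near two corners of the cube.
\item Marks the limits of these improvements. The stability of the parity solution fails at depth three, and some non-symmetric single-index labels on the cube need depth of order $\log d$.
\end{itemize}

\subsection{Related work}

\paragraph{Representation costs}
The model was introduced in \cite{OW} and developed in \cite{POW}. Jacot \cite{Jacot} studies the large-depth limit for fully nonlinear networks, and Ongie and Parhi \cite{OP} give a general theory of representation costs. Minimizers have been described exactly for univariate data \cite{SESS,Hanin} and for rank-one or whitened data \cite{EP}. The closest results for parity are the order-of-magnitude bounds of \cite{AHS} at $L=2$ and the approximate statement of \cite{POW} above. We know of no earlier determination of its minimizers in general dimension at any depth.

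\paragraph{Slicing the cube}
Our lower bounds construct a measure on two-dimensional faces of the cube on which no single unit has much curvature. Similar measures on edges are used to bound the number of hyperplanes needed to slice all edges of the cube; see \cite{YY,Klein}, and \cite{Xie} for recent progress. From Klein \cite{Klein} we take the idea of a product measure whose bias is a random combination of the normal vectors. Two of our biases are smoothed forms of hyperplane rounding \cite{GW}. Monotone paths through the cube were used for ridge functions in \cite{AHS}. The slicing bounds count units and lose unbounded factors, whereas identifying minimizers requires a norm bound with the exact constant. We obtain it by averaging over the two directions of each face.

\paragraph{Averages of ridge functions}
Our depth-three construction refines the averaging of sawtooth functions in \cite{AHS}. Its constant comes from the argument behind the ``$2/\pi$ theorem'' of Khot, Kindler, Mossel and O'Donnell \cite{KKMO}.

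\subsection{Outline}
Section~\ref{sec:problem} sets up the cost, and Section~\ref{sec:curv} introduces curvature on the cube. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} describes what remains open. The main proofs are in the appendix.

\subsection{Notation}
Throughout, $d\ge3$ and $Q=\{-1,1\}^d$. We write $|\cdot|$ for the Euclidean norm of an output and $\|\cdot\|$ for that of any other vector. A matrix $V$ has singular values $\sigma_1(V)\ge\sigma_2(V)\ge\cdots$, padded with zeros. Its Schatten quasi-norm $\|V\|_{\Sq}$ is their $\ell^q$ quasi-norm, and $\|V\|_*$ and $\|V\|_F$ are the cases $q=1$ and $q=2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $[t]_+=\max\{t,0\}$.

\section{Problem Formulation}\label{sec:problem}

Let $\X$ be $\R^d$ or a bounded convex set containing $Q$. We consider networks
\[
f(x)=A\,[W_{L-1}\cdots W_1x+b]_++c
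\]
from $\X$ to $\R^D$, with arbitrary finite widths. The cost $R_L(f)$ is the infimum of $\frac1L(\|A\|_F^2+\sum_l\|W_l\|_F^2)$ over all parameters realizing $f$ on $\X$. Given labels $y:Q\to\R^D$, we study
\begin{equation}\label{eq:problem}
\min_f R_L(f)\quad\text{subject to}\quad f(x)=y(x)\ \text{ for all }x\in Q .
\end{equation}

As in \cite{POW}, the singular values $\sigma_m(f)$ are the square roots of the eigenvalues of $\E[\nabla f\,\nabla f^\top]$. Here $\nabla f$ is the $d\times D$ gradient and the expectation is over any strictly positive density on $\X$. The index rank $\irank(f)$ is the number of nonzero singular values. It equals one exactly when $f$ is nonconstant and of the form $g(v^\top x)$. We use the inequality
\begin{equation}\label{eq:pow}
R_L(f)^{L/2}\le\irank(f)^{(L-2)/2}R_2(f)
\end{equation}
of \cite[Theorem 4.1]{POW}.

\subsection{Simplifying the representation cost}

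A \emph{representation} of $f$ is an identity on $\X$ of the form
\[
f(x)=\sum_k a_k[w_k^\top Vx+b_k]_++c,\qquad \|w_k\|=1 .
\]
We always write $P=\sum_k|a_k|$, and $v_1,\dots,v_d$ for the columns of $V$. The next lemma is a variant of \cite[Lemma 2.1]{POW}.

\begin{lemma}\label{lem:cost}
For $L\ge3$ and $q=2/(L-2)$, the quantity $R_L(f)^{L/2}$ is the infimum of $P\|V\|_{\Sq}$ over representations of $f$.
\end{lemma}
\begin{proof}
Take $V=W_{L-2}\cdots W_1$. The least total squared Frobenius norm of $L-2$ factors with product $V$ is $(L-2)\|V\|_{\Sq}^q$ \cite{Shang}. After an optimal rescaling of each unit, the last two layers contribute $2P$. We may also replace $(V,P)$ by $(tV,P/t)$ for any $t>0$. By the weighted AM--GM inequality,
\[
\inf_{t>0}\tfrac1L\bigl(2P/t+(L-2)t^q\|V\|_{\Sq}^q\bigr)=(P\|V\|_{\Sq})^{2/L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rank}
Every representation satisfies $\sigma_2(f)\le P\sigma_2(V)$. If $f(x)=g(v^\top x)$ with $\|v\|=1$, then $\TV(g')\le R_L(f)^{L/2}$ for $L\ge3$. Here $\TV(g')$ is the sum of the sizes of the jumps of $g'$ in the interior of $v^\top\X$.
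\end{lemma}
\begin{proof}
In any unit direction orthogonal to the top right singular vector of $V$, the derivative of $f$ has norm at most $P\sigma_2(V)$. The min--max principle gives the first claim. A jump of $\nabla f$ across a hyperplane comes only from units whose boundary is that hyperplane. Hence $\TV(g')\le\sum_k|a_k|\,\|V^\top w_k\|\le P\|V\|_{\Sq}$.
\end{proof}

\section{Curvature and symmetric labels}\label{sec:curv}

For a function $F$ on $Q$, let $\partial_iF(x)$ be its value with $x_i$ set to $1$ minus its value with $x_i$ set to $-1$. In particular $\partial_i\partial_iF=0$. The \emph{minimum curvature} of $F$ is
\[
\kappa(F)=\min_{x\in Q,\ i\ne j}|\partial_i\partial_jF(x)| .
\]
If $f$ classifies parity with margin one, meaning $\chi f\ge1$ on $Q$, then $\kappa(f)\ge4$.

Labels are \emph{symmetric} if $y(x)=y_{\ell(x)}$, where $\ell(x)$ counts the coordinates equal to $1$. For such labels put
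\[
\kappa_\ell=|y_{\ell+1}-2y_\ell+y_{\ell-1}|,\qquad
\Lambda=\sum_{\ell=1}^{d-1}\kappa_\ell,\qquad
J=\tfrac12\Lambda\sqrt d .
\]

\begin{definition}[Admissible labels and corner constant]
Symmetric labels are \emph{admissible} if $\Lambda>0$ and $0$ lies in the convex hull of the increments $y_\ell-y_{\ell-1}$. Their \emph{corner constant} $M$ is the least number such that, for every $n$, the first $n$ and the last $n$ of $\kappa_1,\dots,\kappa_{d-1}$ each sum to at most $M\Lambda n/(d-1)$.
\end{definition}

Scalar labels are admissible unless they are constant or strictly monotone in $\ell$. We always have $1\le M\le d-1$. The number $J$ measures the cost of the obvious single-index interpolant.

\begin{lemma}\label{lem:ridge}
For admissible labels, let $g$ be the piecewise linear function with $g(2\ell-d)=y_\ell$ whose only knots are $t_\ell=2\ell-d$ for $1\le\ell\le d-1$. Then $f^*(x)=g(x_1+\dots+x_d)$ satisfies $R_L(f^*)^{L/2}\le J$ for all $L\ge3$.
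\end{lemma}
\begin{proof}
Let $s_1,\dots,s_d$ be the slopes of $g$, so that $|s_{\ell+1}-s_\ell|=\kappa_\ell/2$. Choose a convex combination $\sum_\ell\lambda_\ell s_\ell=0$ and put $\theta_\ell=\sum_{n>\ell}\lambda_n\in[0,1]$. The function
\[
\sum_{\ell=1}^{d-1}(s_{\ell+1}-s_\ell)\bigl((1-\theta_\ell)[t-t_\ell]_++\theta_\ell[t_\ell-t]_+\bigr)
\]
has the same slope jumps and the same initial slope as $g$. So $f^*$ has a representation with $V=(1,\dots,1)$ and $P=\Lambda/2$.
\end{proof}

\begin{example}\label{ex:labels}
The following labels are admissible and have $\kappa_\ell$ independent of $\ell$: parity ($\kappa_\ell=4$), the squared sum $(x_1+\dots+x_d)^2$ ($\kappa_\ell=8$), and the one-hot encoding of $\ell(x)\bmod p$ for $3\le p\le d$ ($\kappa_\ell=\sqrt6$).

Majority on an odd number of bits has $M\le2$. Labels in $\{-1,1\}$ with at least $d/4$ sign changes have $\kappa_\ell\le4$ and $\Lambda\ge d/2$, so $M\le8$. By Hoeffding's inequality, this covers all but a fraction $e^{-d/8}$ of symmetric Boolean functions.
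\end{example}

\section{The inductive bias of the $R_L$ cost on the cube}\label{sec:main}

\subsection{Depth four gives exact minimizers}

The first result holds for every network, without any symmetry assumption.

\begin{theorem}[Curvature lower bound]\label{thm:lower}
For any representation of $f$, put $e_1=\sum_m\sigma_m(V)^2$ and $e_2=\sum_{m<n}\sigma_m(V)^2\sigma_n(V)^2$. Then
\[
P\bigl(e_1+\sqrt{3e_2}\bigr)^{1/2}\ge\tfrac12\kappa(f)(d-1)\sqrt d .
\]
In particular, $R_L(f)^{L/2}\ge\frac12\kappa(f)(d-1)\sqrt d$ for every $L\ge4$.
\end{theorem}

The term $\sqrt{3e_2}$ limits what a network can gain by using more than one direction. At depth four the network pays for $\|V\|_*^2\ge e_1+2\sqrt{e_2}$. Since $2>\sqrt3$, every additional direction costs more than it gains.

\begin{corollary}[Exact minimizers]\label{cor:exact}
Let $L\ge4$, and let the labels be admissible with $\kappa_1=\dots=\kappa_{d-1}$.
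\begin{enumerate}
\item[(a)] The minimum in \eqref{eq:problem} is $J^{2/L}$. Every minimizer has the form $G(\tau^\top x)$ with $\tau\in Q$.
\item[(b)] For parity there are exactly $2^{d-1}$ minimizers. They are the functions $\chi(\tau)g(\tau^\top x)$, where $\tau\in Q$ is taken up to sign and $g$ is the sawtooth of Lemma~\ref{lem:ridge}. The same holds under the margin constraints $\chi f\ge1$.
\item[(c)] If $\kappa(f)\ge\kappa_1$ and a representation of $f$ has $P\|V\|_{\Sq}\le(1+\eta)J$, then
\[
\sum_{m\ge2}\sigma_m(V)\le15\eta\,\|V\|_* .
\]
\end{enumerate}
\end{corollary}

Part (c) says that the linear layers of a near-minimizer are close to rank one, at a rate that does not depend on $d$.

\subsection{General symmetric labels}

When the curvature varies with $\ell$, a sharp lower bound has to weight all levels of the cube almost equally. A different measure on faces achieves this at a larger depth.

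\begin{theorem}[Index rank one for symmetric labels]\label{thm:sym}
Let the labels be admissible with corner constant $M$, and let
\[
L\ge58+4\log_2M .
\]
Then the minimum in \eqref{eq:problem} is $J^{2/L}$, and every minimizer has index rank one.
\end{theorem}

By Example~\ref{ex:labels}, depth $62$ suffices for majority, and depth $70$ suffices for all but a fraction $e^{-d/8}$ of symmetric Boolean functions. No constant depth works for all single-index labels on the cube.

\begin{example}\label{ex:log}
Let $d$ be a multiple of $4$, and let $S_1,S_2$ be the sums of the two halves of $x$. On $Q$, the label $y=|S_1|+|S_2|$ is a function of the single index $S_1+dS_2$. Yet for $3\le L<2\log_2d-4$, no minimizer of \eqref{eq:problem} has index rank one. See Appendix~\ref{app:example}.
\end{example}

\subsection{Depth three is critical for parity}

One added layer already removes the factor $\sqrt d$ by which shallow networks beat the sawtooth.

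\begin{theorem}[Sharp constant at depth three]\label{thm:three}
There is an absolute constant $C$ such that every network satisfies
\[
R_3(f)^{3/2}\ge\tfrac12\kappa(f)\,d^{3/2}\bigl(1-Cd^{-1/4}\bigr).
\]
Hence the least value of $R_3^{3/2}$ for parity is $(2+o(1))d^{3/2}$, under either the interpolation or the margin constraints.
\end{theorem}

Under the margin constraints, very different networks reach the same leading constant.

\begin{theorem}[A tie at depth three]\label{thm:tie}
There are networks $f_d$ with $\chi f_d\ge1$ on $\{-1,1\}^d$ such that, as $d\to\infty$,
\[
R_3(f_d)^{3/2}=(2+o(1))d^{3/2}\qquad\text{and}\qquad\irank(f_d)\to\infty .
\]
This asymptotic cost is achieved by representations in which $V$ has orthonormal rows.
\end{theorem}

So Corollary~\ref{cor:exact}(c) is false for $L=3$, even if $15\eta$ is replaced by any function of $\eta$ that tends to zero. Four is the least depth at which nearly optimal classifiers of parity must have nearly rank-one linear layers, uniformly in $d$.

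\section{Discussion, Limitations, and Future Directions}\label{sec:disc}

The depth in \cite[Corollary 4.7]{POW} grows with the logarithm of the shallow cost of the target. For parity and most symmetric Boolean functions, this growth is unnecessary and the conclusion can be made exact. Example~\ref{ex:log} shows that exact index rank one does require logarithmic depth for other targets on the same inputs.

We have not determined the exact minimizers at depth three. Theorem~\ref{thm:tie} concerns margin constraints and the leading term only, so the sawtooth functions may still be the only minimal interpolants of parity. The constant $58$ is not optimized, and we do not know whether the dependence on $M$ is necessary. For labels such as AND, Theorem~\ref{thm:sym} gives only depth $O(\log d)$. Finally, our results concern global minimizers on the full cube. They do not address training dynamics or small random samples.

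\appendix

\section{An identity for a single unit}

For $p\in[0,1]^d$, let $\E_p$ denote expectation over $x\in Q$ with independent coordinates and $\Pr(x_j=1)=p_j$. By multilinearity, the derivative of $\E_pF$ in $p_j$ is $\E_p\partial_jF$ (the Margulis--Russo formula).

Fix a unit $h(x)=[u^\top x+b]_+$ of a representation, so that $u_j=v_j^\top w$ with $\|w\|=1$. Let $H$ be the indicator of $\{u^\top x+b>0\}$. Let $H_i(x)\in[0,1]$ be the average of $H$ over the edge of $[-1,1]^d$ through $x$ in direction $i$. Put
\[
T_{ij}=T_{ij}(p)=\E_p|\partial_i\partial_jh| .
\]
Then $T_{ij}=T_{ji}$, and $T_{ij}=0$ if $i=j$ or $u_iu_j=0$.

\begin{lemma}\label{lem:flow}
Along any smooth curve $p(t)$, and for every $i$,
\[
2|u_i|\,\frac{d}{dt}\E_pH_i=\sum_j\sign(u_j)\,\dot p_j\,T_{ij}.
\]
\end{lemma}
\begin{proof}
Integration along the edge gives $\partial_ih=2u_iH_i$. The function $H_i$ is nondecreasing in $\sum_{j\ne i}u_jx_j$. Therefore $2|u_i|\,\partial_jH_i=\sign(u_j)|\partial_i\partial_jh|$, and the chain rule finishes the proof.
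\end{proof}

\section{Proofs for depth at least four}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $z$ be a standard Gaussian vector with one coordinate for each row of $V$. For $\delta>0$ put
\[
p_j=\Phi(v_j^\top z/\delta),\qquad\psi_j=\delta^{-1}\varphi(v_j^\top z/\delta).
\]
Fix a unit. Along the line $z+tw$ we have $\dot p_j=\psi_ju_j$. If $u_i\ne0$, Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:line}
\frac{d}{dt}\E_pH_i=\sum_j\psi_j\frac{|u_j|}{2|u_i|}T_{ij}.
\end{equation}
The right side is nonnegative, and its integral over any line parallel to $w$ is at most $1$. The component of $z$ along $w$ is independent of the rest and has density at most $\varphi(0)$. So the right side has expectation at most $\varphi(0)$.

Sum over the $i$ with $u_i\ne0$, and combine the terms $(i,j)$ and $(j,i)$ by the AM--GM inequality. The ratios $|u_j|/|u_i|$ cancel, leaving
\[
\E_z\sum_{i<j}\sqrt{\psi_i\psi_j}\;T_{ij}\le d\,\varphi(0).
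\]
Neither $p$ nor $\psi$ depends on the unit, and $\kappa(f)\le\sum_k|a_k|\,|\partial_i\partial_jh_k|$ on $Q$ for $i\ne j$. Hence
\[
\kappa(f)\sum_{i<j}\E_z\sqrt{\psi_i\psi_j}\le P\,d\,\varphi(0).
\]
Let $\Gamma_{ij}$ be the $2\times2$ Gram matrix of $v_i,v_j$. The Gaussian integral is
\[
\E_z\sqrt{\psi_i\psi_j}=\varphi(0)\,\delta^{-1}\det\bigl(I+\Gamma_{ij}/(2\delta^2)\bigr)^{-1/2},
\]
and so
\begin{equation}\label{eq:pairs}
\kappa(f)\sum_{i<j}\Bigl(\delta^2+\frac{\Tr\Gamma_{ij}}2+\frac{\det\Gamma_{ij}}{4\delta^2}\Bigr)^{-1/2}\le Pd .
\end{equation}
The average of $\frac12\Tr\Gamma_{ij}$ over pairs is $e_1/d$. The $\det\Gamma_{ij}$ are the principal $2\times2$ minors of $V^\top V$, so they sum to $e_2$. Apply Jensen's inequality to $t\mapsto t^{-1/2}$ and optimize over $\delta$:
\[
\kappa(f)\binom d2\le Pd\,\Bigl(\frac{e_1}d+\sqrt{\frac{2e_2}{d(d-1)}}\Bigr)^{1/2}.
\]
Since $2d/(d-1)\le3$, this gives the first claim. For $L\ge4$ we have $q\le1$, so $\|V\|_{\Sq}^2\ge\|V\|_*^2\ge e_1+2\sqrt{e_2}$. Lemma~\ref{lem:cost} gives the second claim. \qed

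\subsection{Proof of Corollary~\ref{cor:exact}}

Here $J=\frac12\kappa_1(d-1)\sqrt d$. The value of the minimum follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:ridge}.

\emph{Part (c).} Rescale so that $\|V\|_*=1$, which gives $P\le(1+\eta)J$. Put $s=\sum_{m<n}\sigma_m\sigma_n$, so that $e_1=1-2s$ and $\sqrt{e_2}\le s$. By Theorem~\ref{thm:lower},
\[
1-2\eta\le(1+\eta)^{-2}\le1-(2-\sqrt3)s .
\]
Since $e_1\le\sigma_1$, we get $1-\sigma_1\le2s\le4(2+\sqrt3)\eta\le15\eta$.

\emph{Part (a).} Suppose $\kappa(f)\ge\kappa_1$ and $R_L(f)^{L/2}=J$. Part (c) applies to representations of $f$ with arbitrarily small $\eta$, so $P\sigma_2(V)$ can be made arbitrarily small. By Lemma~\ref{lem:rank}, $f(x)=\tilde g(v^\top x)$ with $\|v\|=1$ and $\TV(\tilde g')\le J$.

After subtracting an affine function, which does not change $\kappa(f)$, we can represent $f$ with $V=v^\top$ and $P\le J$. Letting $\delta\to0$ in \eqref{eq:pairs} gives
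\[
\sum_{i<j}\Bigl(\frac{v_i^2+v_j^2}2\Bigr)^{-1/2}\le\binom d2\sqrt d .
\]
This is the equality case of Jensen's inequality, so $v_i^2+v_j^2=2/d$ for all pairs. As $d\ge3$, all $v_j^2$ equal $1/d$. Thus $f(x)=G(\tau^\top x)$ with $\tau\in Q$ and $\TV(G')\le J/\sqrt d$.

\emph{Part (b).} Now $\TV(G')\le2(d-1)$. Under either type of constraint, the values of $G$ at $-d,-d+2,\dots,d$ alternate in sign and have magnitude at least $1$. On the $\ell$-th of the $d$ intervals between these points, let $m_\ell$ be the maximum of $G'$ or of $-G'$, according to whether $G$ has a net rise or fall. Then $m_\ell\ge1$ and
\[
\TV(G')\ge\sum_{\ell<d}(m_\ell+m_{\ell+1})\ge2(d-1).
\]
Equality forces $G'=\pm1$ throughout each interval, values $\pm1$ at the endpoints, and no further knots. So $G=\chi(\tau)g$.

Conversely, each of these functions interpolates parity and has the same cost as $f^*$. The vectors $\tau$ and $-\tau$ give the same function, and non-parallel vectors give different functions. \qed

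\section{Proofs for general symmetric labels}

\subsection{A bound in terms of the tail singular values}

\begin{lemma}\label{lem:tail}
Let $f$ interpolate admissible labels with corner constant $M$. Suppose a representation has $\sum_{m\ge2}\sigma_m(V)\le\eps\,\sigma_1(V)$, and put $\omega=\max\{\eps^{1/4},\eps\}$. Then
\[
J\le P\,\sigma_1(V)\,(1+1409M\omega).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\eps>0$. Rotate and rescale so that the rows of $V$ are orthogonal with norms $\sigma_1=\sqrt d,\sigma_2,\dots$. Write $v_j=(\alpha_j,r_j)$, where $\alpha_j$ is the first entry. Applying Cauchy--Schwarz to each row gives
\begin{equation}\label{eq:rows}
\sum_j|\alpha_j|\le d,\qquad\sum_j\|r_j\|_1\le\eps d .
\end{equation}
Put $\beta_j=\sqrt\eps\,|\alpha_j|+\|r_j\|_1$. This is positive, because the labels depend on every coordinate.

\emph{Step 1: a loop of product measures.} Let $z=(z_1,z')$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$, the classical choice of least Fisher information. The logarithmic derivative of this density has mean $0$ and variance $\pi^2$. If $F$ is smooth with values in $[0,1]$, integrating $F-\frac12$ by parts gives
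\begin{equation}\label{eq:fisher}
\E_z[\xi^\top\nabla F(z)]\le\tfrac\pi2\|\xi\|\qquad\text{for every vector }\xi .
\end{equation}
Let $\delta=\min\{1,\eps^{1/4}\}/(8M)$. Let the point $(s_+,s_-)$ travel once around the boundary of $[\delta,1-\delta]^2$ at unit speed. Define
\[
p_j=s_\pm+\delta\,\frac{\sqrt\eps\,\alpha_jz_1+r_j^\top z'}{\beta_j}\in[0,1],
\]
using $s_+$ if $\alpha_j\ge0$ and $s_-$ otherwise. Then
\[
\mathcal L(F)=\frac1d\,\E_z\oint\sum_{i,j}|\dot p_j|\;\E_p|\partial_i\partial_jF|\,dt
\]
is a seminorm that vanishes on constants. We split the loop into two arcs in one way for the labels, and in another way for the units.

\emph{Step 2: the labels.} Split the loop into two arcs from $(\delta,\delta)$ to $(1-\delta,1-\delta)$. On both, all $\dot p_j\ge0$. Let $n_i(x)$ count the coordinates other than $i$ that equal $1$, and put $\Psi_i=\kappa_1+\dots+\kappa_{n_i}$. Then $|\partial_i\partial_jy|=\partial_j\Psi_i$. So for fixed $i$ and $z$, each arc contributes the increase of $\E_p\Psi_i$.

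At the start all $p_j\le2\delta$, and the definition of $M$ gives $\E_p\Psi_i\le2\delta M\Lambda$. At the end, likewise, $\E_p\Psi_i\ge\Lambda-2\delta M\Lambda$. Hence
\begin{equation}\label{eq:demand}
\mathcal L(y)\ge2\Lambda(1-4M\delta).
\end{equation}

\emph{Step 3: one unit.} Write $w=(w_1,w')$, so that $u_j=w_1\alpha_j+r_j^\top w'$. Put $c_j=|u_j|/\beta_j$ and $B=\{j:c_j\le1\}$. If $j\notin B$, then $|u_j|>|r_j^\top w'|$, so $u_j$ has the sign of $w_1\alpha_j$.

Split the loop at the other two corners. Each of the two arcs can be oriented so that $\sign(u_j)\dot p_j=|\dot p_j|$ for all $j\notin B$. By Lemma~\ref{lem:flow} and $|\dot p_j|\le1$, on each arc
\[
\int\sum_j|\dot p_j|T_{ij}\,dt\le2|u_i|+2\int\sum_{j\in B}T_{ij}\,dt .
\]
The loop has length at most $4$, and $\|u\|_1\le\sqrt d\,\sigma_1=d$. Therefore
\begin{equation}\label{eq:supply}
\mathcal L(h)\le4+\frac8d\,\max_{(s_+,s_-)}\sum_i\sum_{j\in B}\E_zT_{ij}.
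\end{equation}

\emph{Step 4: the coordinates in $B$.} Fix $(s_+,s_-)$ and move $z$ in the direction $\xi=(w_1/\sqrt\eps,\,w')$. Then $p_j$ changes at rate $\delta u_j/\beta_j$. Lemma~\ref{lem:flow} and \eqref{eq:fisher} give
\[
\delta\sum_jc_j\,\E_zT_{ij}\le\pi\|\xi\|\,c_i\beta_i,
\qquad\text{and so}\qquad
\sum_{j:\,c_j\ge c_i}\E_zT_{ij}\le\frac{\pi\|\xi\|\beta_i}\delta .
\]
The second bound also holds when $c_i=0$, since then every $T_{ij}=0$. If a pair meets $B$, its member with the smaller value of $c$ lies in $B$. So the double sum in \eqref{eq:supply} is at most $(2\pi/\delta)\sum_{i\in B}\|\xi\|\beta_i$.

For $i\in B$ we have $|w_1\alpha_i|\le|u_i|+\|r_i\|_1\le2\beta_i$. Since $\|\xi\|\le|w_1|/\sqrt\eps+1$,
\[
\|\xi\|\beta_i\le|w_1\alpha_i|+\frac{\|r_i\|_1}{\sqrt\eps}+\beta_i\le3\beta_i+\frac{\|r_i\|_1}{\sqrt\eps}.
\]
By \eqref{eq:rows}, the right sides sum to at most $d(4\sqrt\eps+3\eps)\le56\,dM\omega\delta$. Thus
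\[
\mathcal L(h)\le4(1+224\pi M\omega)\le4(1+704M\omega).
\]

\emph{Step 5: conclusion.} Since $\mathcal L(y)\le\sum_k|a_k|\mathcal L(h_k)$ and $(1-4M\delta)^{-1}\le1+\min\{1,\omega\}$, inequality \eqref{eq:demand} gives
\[
\tfrac12\Lambda\le P(1+\min\{1,\omega\})(1+704M\omega)\le P(1+1409M\omega).
\]
Multiply by $\sigma_1=\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

Let $r=6+\lceil\log_4M\rceil$ and $n=4r$. The hypothesis gives $L\ge8r+2$, so $q\le1/n$. Take any representation of an interpolant, put $\eps=\sum_{m\ge2}\sigma_m/\sigma_1$, and define $\omega$ as in Lemma~\ref{lem:tail}. The ratios $\sigma_m/\sigma_1$ lie in $[0,1]$, so
\[
\frac{\|V\|_{\Sq}}{\sigma_1}
\ge\Bigl(1+\sum_{m\ge2}(\sigma_m/\sigma_1)^{1/n}\Bigr)^n
\ge\bigl(1+\max\{\eps^{1/n},\eps\}\bigr)^n
\ge1+\binom{4r}r\omega .
\]
As $\binom{4r}r\ge4^r\ge4096M$, Lemma~\ref{lem:tail} yields
\[
P\|V\|_{\Sq}\ge J\,\frac{1+4096M\omega}{1+1409M\omega}\ge J .
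\]
With Lemma~\ref{lem:ridge}, this identifies the minimum. A minimizer $f$ has representations with $P\|V\|_{\Sq}\to J$. Along them $\omega\to0$, so $P\sigma_2(V)\to0$. Lemma~\ref{lem:rank} gives $\sigma_2(f)=0$, and $f$ is not constant. \qed

\subsection{Proof of the claim in Example~\ref{ex:log}}\label{app:example}

Let $m=d/2$. The network $|S_1|+|S_2|$ has index rank two and $R_2\le4\sqrt m$. By \eqref{eq:pow}, it has $R_L^{L/2}\le2^{L/2+1}\sqrt m$, which is less than $m^{3/2}$ in the stated range of $L$.

Let $g(v^\top x)$ be an interpolant with $\|v\|=1$. The three entries of $v$ of least magnitude are each at most $(d-2)^{-1/2}\le m^{-1/2}$ in magnitude. Two of them, $v_i$ and $v_j$, lie in the same half, say the first. Fix the other coordinates of that half so that they sum to zero. Then $\partial_i\partial_jy=4$ for every setting of the second half.

Each such face projects under $v$ to an interval of length $2|v_i|+2|v_j|$. A jump of $g'$ of size $c$ contributes at most $2|v_i|c$ to the second difference, and contributes only if it lies in the interior of that interval. So the jumps there total at least $2\sqrt m$.

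At least $m-1$ entries of the second half have magnitude at least $\max\{|v_i|,|v_j|\}$. Start their coordinates at $-\sign(v_k)$ and flip them two at a time. This produces $m/2$ intervals with disjoint interiors. Hence $\TV(g')\ge m^{3/2}$, and by Lemma~\ref{lem:rank} this interpolant is not a minimizer. \qed

\section{Proofs for depth three}

\subsection{Proof of Theorem~\ref{thm:three}}

We may assume $\kappa(f)>0$. Take a representation and rescale so that $\|V\|_F^2=d$. We must show $P\ge\frac12\kappa(f)\,d\,(1-O(d^{-1/4}))$. The argument follows that of Theorem~\ref{thm:lower}, but lets the weight of the direction $i$ depend on $z$.

Let $z$ be standard Gaussian and $\delta=d^{-1/8}$. Put
\[
p_j=\frac1{1+e^{-v_j^\top z/\delta}},\quad
\psi_j=\frac{p_j(1-p_j)}\delta\le\frac1{4\delta},\quad
S=\sum_j\psi_j,\quad Z=S+\delta^2d,\quad\gamma_j=\frac{\psi_j}Z .
\]
Fix a unit, and let primes denote derivatives along $z+tw$. Write $\bar H=\E_pH$, $\bar H_i=\E_pH_i$ and $I_i=\E_p|\partial_iH|$. Again $p_j'=\psi_ju_j$, so $\bar H'=\sum_j\psi_j|u_j|I_j\ge0$ and \eqref{eq:line} holds. If $u_i=0$, then $\bar H_i=\bar H$. The AM--GM inequality therefore gives
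\begin{equation}\label{eq:local}
\sum_{i<j}\frac{\psi_i\psi_j}ZT_{ij}\le\sum_i\gamma_i\bar H_i' .
\end{equation}
The function $F=(1-\sum_i\gamma_i)\bar H+\sum_i\gamma_i\bar H_i$ takes values in $[0,1]$. If $H$ agrees at the two ends of an edge, it is constant on that edge, so $|\bar H_i-\bar H|\le I_i$. Differentiating $F$ gives
\begin{equation}\label{eq:F}
\sum_i\gamma_i\bar H_i'\le F'+\sum_i|\gamma_i'|I_i .
\end{equation}
Since $|\psi_i'|\le\psi_i|u_i|/\delta$,
\begin{equation}\label{eq:err}
\sum_i|\gamma_i'|I_i\le\frac{\bar H'}{\delta Z}+\frac1{\delta Z^2}\sum_{i,j}\psi_i\psi_j|u_j|I_i .
\end{equation}

A term of the double sum with $|u_j|\le|u_i|$ is at most $\psi_i|u_i|I_i/(4\delta)$. Suppose instead that $|u_j|>|u_i|$. On a face in directions $i,j$, the ranges of $u^\top x$ over the two $j$-edges overlap. So if $H$ is not constant on the vertices of the face, it changes along one of the $j$-edges. It follows that
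\[
I_j\ge\min\{p_i,1-p_i\}\,I_i\ge\delta\psi_iI_i ,
\]
and the term is at most $\psi_j|u_j|I_j/\delta$. The double sum is thus at most $5d\bar H'/(4\delta)$. Since $Z\ge\delta^2d$, the right side of \eqref{eq:err} is at most $3\delta^2\bar H'$.

By \eqref{eq:F}, the left side of \eqref{eq:local} integrates to at most $1+3\delta^2$ along every line parallel to $w$. Averaging over $z$ and summing over units as before,
\begin{equation}\label{eq:three}
\kappa(f)\,\E_z\sum_{i<j}\frac{\psi_i\psi_j}Z\le P\,\varphi(0)(1+3\delta^2).
\end{equation}

It remains to bound the left side from below. First,
\[
2\sum_{i<j}\frac{\psi_i\psi_j}Z=\frac{S^2-\sum_j\psi_j^2}Z\ge S-\delta^2d-\frac1{4\delta}\ge S-2\delta^2d .
\]
Next, the logistic law has characteristic function $\pi t/\sinh(\pi t)\ge e^{-\pi^2t^2/6}$. By Fourier inversion,
\[
\E_z\psi_j=\frac1{2\pi}\int e^{-\|v_j\|^2t^2/2}\,\frac{\pi\delta t}{\sinh(\pi\delta t)}\,dt
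\ge\varphi(0)\bigl(\|v_j\|^2+\pi^2\delta^2/3\bigr)^{-1/2}.
\]
Jensen's inequality gives $\E_zS\ge\varphi(0)\,d\,(1+\pi^2\delta^2/3)^{-1/2}$. Substituting into \eqref{eq:three} proves the bound, since $\delta^2=d^{-1/4}$. The matching upper bound for parity is Lemma~\ref{lem:ridge}. \qed

\subsection{Proof of Theorem~\ref{thm:tie}}

Fix $0<\eta\le\frac14$. The Fej\'er kernel
\[
K(t)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\Bigl(1-\frac{|\lambda|}\Omega\Bigr)\cos(\lambda t)\,d\lambda
\]
is nonnegative and has integral $1$. Its expectation at a standard normal variable tends to $\varphi(0)$ as $\Omega\to\infty$. Choose $\Omega$ so that this expectation exceeds $(1-\eta)\varphi(0)$.

Let $N$ be a large integer and $k=N^4$. Assume for now that $d=Nm$ with $2^k$ dividing $m$, and put $\Sigma=m\sqrt{2N/(\pi k)}$.

\emph{Step 1: the directions.} Let $\zeta_1,\dots,\zeta_k\in\{-1,1\}^m$ be the rows of a matrix whose columns run through $\{-1,1\}^k$ equally often. These rows are orthogonal. Define the random sign vector
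\[
\tau=(\pm\zeta_{l_1},\dots,\pm\zeta_{l_N})\in Q ,
\]
with all signs and indices independent and uniform. Its values lie in a subspace of dimension $Nk$.

\emph{Step 2: the distribution of $\tau^\top x$.} Fix $x\in Q$ and one of its $N$ blocks $\tilde x$. Put $c_l=\zeta_l^\top\tilde x/m$. By Bessel's inequality $\sum_lc_l^2\le1$, so at most $N^2$ indices have $|c_l|>1/N$. Let $U$ be the set of the other indices, and let $\nu^2=\sum_{l\in U}c_l^2$.

The mean central limit theorem \cite{Goldstein} says that a sum of independent centered variables $X_l$ with total variance $\nu^2>0$ is within Wasserstein-1 distance $\sum_l\E|X_l|^3/\nu^2$ of the normal law with the same variance. With independent uniform signs $\xi_l$, it gives
\[
\nu^2=\frac1m\Bigl(\sum_{l\in U}c_l\zeta_l\Bigr)^{\!\top}\tilde x
\le\E\Bigl|\sum_{l\in U}c_l\xi_l\Bigr|
\le\sqrt{\frac2\pi}\,\nu+\frac1N .
\]
Hence $\nu^2\le2/\pi+2/N$, which also holds if $\nu=0$.

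The expectation $\E\cos(\lambda\tau^\top x/\Sigma)$ is a product over blocks. For $|\lambda|\le\Omega$, the factor from our block is
\[
\frac1k\sum_l\cos\frac{\lambda mc_l}\Sigma
\ge1-\frac{2N^2}k-\frac{\pi\lambda^2\nu^2}{4N}
\ge1-\frac{\lambda^2}{2N}-O_\Omega(N^{-2}).
\]
The product is therefore at least $e^{-\lambda^2/2}-O_\Omega(1/N)$. For all large $N$, uniformly in $m$ and $x$,
\begin{equation}\label{eq:cover}
\E\,K(\tau^\top x/\Sigma)\ge(1-\eta)\varphi(0).
\end{equation}

\emph{Step 3: the network.} Let $G$ be the sum over $0\le\ell\le d$ of tent functions with center $d-2\ell$, half-width $2$ and signed height $(-1)^\ell K((d-2\ell)/\Sigma)$. A tent of height $c$ consists of three units with total outer weight $2|c|$. Once $\pi\Sigma\ge\Omega$, Poisson summation bounds the total outer weight of $G$ by
\[
2\sum_{\ell\in\mathbb Z}K\bigl((d-2\ell)/\Sigma\bigr)=\Sigma .
\]
Define the finite network
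\[
f(x)=\frac{\E\,[\chi(\tau)\,G(\tau^\top x)]}{(1-\eta)\varphi(0)} .
\]
If $\tau^\top x=d-2\ell$, then $\chi(\tau)\chi(x)=(-1)^\ell$. So \eqref{eq:cover} gives $\chi f\ge1$ on $Q$. Let $V$ have $Nk$ orthonormal rows whose span contains all values of $\tau$. Since $\|\tau\|=\sqrt d$, we obtain a representation with
\begin{equation}\label{eq:tiecost}
R_2(f)\le P\le\frac{\Sigma\sqrt d}{(1-\eta)\varphi(0)}=\frac{2d^{3/2}}{(1-\eta)\sqrt{Nk}},
\qquad P\|V\|_F\le\frac{2d^{3/2}}{1-\eta}.
\end{equation}

\emph{Step 4: all dimensions.} For general $d$, round up to a multiple of $N2^k$ and set the extra inputs to $1$. The weight vectors still lie in a subspace of dimension $Nk$. For fixed $\eta$ and $N$, the bounds \eqref{eq:tiecost} change by a factor $1+o(1)$ as $d\to\infty$. Theorem~\ref{thm:three}, inequality \eqref{eq:pow} and the bound on $R_2(f)$ then give
\[
\irank(f)\ge(1-o(1))(1-\eta)^2Nk\ge N^5/2
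\]
for large $d$. Letting $\eta\to0$ and $N\to\infty$ sufficiently slowly with $d$ completes the proof. \qed

\end{document}
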